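# A Square-Root Law for Primal-Dual Basic Solutions under Worst-Case Rounding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how small the feasibility tolerance $t$ and the optimality tolerance $t^*$ of the simplex method can be, if some basis is to pass the optimality test whenever its two linear systems are solved with backward error at most $\eta$. For normalized problems with a bounded optimal pair, the threshold is $tt^*\approx\eta$. The condition $tt^*\ge\eta/2$ is necessary. It is sufficient up to a factor polynomial in the dimensions, the normalization bound and $\log(1/\eta)$. For fixed dimensions and normalization, the worst-case backward error of the best primal-dual basic solution is $O(\sqrt\eta)$, and this order is sharp. Gaussian elimination with partial pivoting and a fixed column order incurs such an error at every basis of a well-posed $2\times5$ problem.

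## 1. INTRODUCTION

Our subject is the accuracy that the simplex method for linear programming (LP) can certify in floating-point (fl) arithmetic. Ogryczak [9] argued that degeneracy prevents simplex-type algorithms from being well behaved (backward stable), even if all their linear systems are solved by a well-behaved technique. His argument examines an exactly optimal basis. It leaves open how much accuracy must be lost, and whether a suitable nonoptimal basis avoids the loss. We answer both questions for the primal-dual pair on which the optimality test is performed.

Section 2 defines a class of normalized problems and the notion of a *safe* basis. This is a basis that passes the test for all solutions of its two systems with backward error at most $\eta$.

In Section 3 we show that a safe basis need not exist if $tt^*<\eta/2$. We then realize this obstruction with Gaussian elimination in a fixed column order, on problems that satisfy the regularity conditions with a margin. In double precision one of them, of size $2\times5$, has no basis that passes with both tolerances equal to $10^{-9}$.

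The principal result, in Section 4, is that these examples cannot be essentially improved. Every problem of the class, however degenerate, has a safe basis once $tt^*/\eta$ exceeds a polynomial in the dimensions, the normalization bound and $\log(1/\eta)$. This is an existence theorem. We do not claim that a standard pivoting rule reaches that basis.

In Section 5 we deduce the square-root law for the backward error and compare it with earlier work.

## 2. PRELIMINARIES

We consider the dual pair
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty\le c\},\tag{2.1}$$
where $A$ is an $m\times n$ matrix with columns $a_j$ and $m<n$. A *basis* is a set $B$ of $m$ indices for which the submatrix $A_B$ is nonsingular, and $N$ is its complement. Unmarked norms and distances are Euclidean (spectral for matrices). We write $z_+$ for the positive part of a vector and $z_-=(-z)_+$.

Absolute tolerances make sense only for normalized data. For $R\ge1$, let $\mathbb D(m,n,R)$ be the class of problems (2.1) such that

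1. $\|A\|,\|b\|,\|c\|\le R$, and the $m$th singular value of $A$ is at least $1/R$;
2. some optimal pair $x^*,y^*$ satisfies $\|x^*\|_1\le R$ and $\|c-A^Ty^*\|_1\le R$.

Nothing is assumed about the individual bases. The subclass $\mathbb D^+(m,n,R)$ consists of the problems that also have feasible vectors $x^0,y^0$ with all entries of $x^0$ and of $c-A^Ty^0$ in $[1/R,R]$. These problems are regular in the sense of [9], with a margin.

**DEFINITION 2.1.** Let $0<\eta<1$. A pair $(w,v)\in\mathbb R^n\times\mathbb R^m$ is an *$\eta$-solution* for a basis $B$ if $w_N=0$ and
$$\|b-Aw\|\le\eta(\|A_B\|\|w\|+\|b\|),\qquad \|c_B-A_B^Tv\|\le\eta(\|A_B\|\|v\|+\|c_B\|).$$
Its vector of reduced costs is $d=c-A^Tv$.

By the Rigal–Gaches theorem [7, Theorem 7.1], this says that each basic system is solved with normwise backward error at most $\eta$. A well-behaved technique guarantees this with $\eta$ a multiple of the machine precision.

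**DEFINITION 2.2.** A basis is *safe* for $(t,t^*,\eta)$ if each of its $\eta$-solutions satisfies
$$w_j\ge-t,\qquad d_j\ge-t^*\qquad(j=1,\dots,n).\tag{2.2}$$

We regard $d$ as evaluated exactly from $v$. The rounding error in that evaluation involves no inverse of $A_B$.

In [9] the precision is taken sufficiently small for each problem separately. Our bounds are uniform over a class, so the examples depend on the precision.

## 3. NECESSARY CONDITION ON THE TOLERANCES

We begin with an example of fixed size that covers all pairs of tolerances.

**THEOREM 3.1.** *If $t,t^*\in(0,1)$ and $tt^*<\eta/2$, then some problem in $\mathbb D(2,4,4)$ has no safe basis.*

*Proof.* Choose $\lambda\in(t,1)$ and $\mu\in(t^*,1)$ with $2\lambda\mu<\eta$, and put
$$A=\begin{pmatrix}2\lambda\mu&-\mu&-1&0\\ \lambda&-1&0&1\end{pmatrix},\qquad b=\begin{pmatrix}3\lambda\mu\\ \lambda\end{pmatrix},\qquad c=(3\lambda\mu,-\mu,0,0)^T.$$
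The pair $x^*=(2,\lambda,0,0)^T$, $y^*=(2,-\mu)^T$ is optimal, with reduced costs $(0,0,2,\mu)^T$. The singular values of $A$ lie in $[1,3]$, and the problem belongs to the class.

Four bases fail (2.2) at their exact solutions:

| Basis | $\{2,3\}$ | $\{2,4\}$ | $\{3,4\}$ | $\{1,3\}$ |
|---|---|---|---|---|
| Violation | $w_2=-\lambda$ | $w_2=-3\lambda$ | $d_2=-\mu$ | $d_4=-3\mu$ |

For the bases $\{1,2\}$ and $\{1,4\}$ we have $\|A_B\|\ge1$ and $|\det A_B|\le2\lambda\mu<\eta$. Hence some unit vector $z$ supported in $B$ has $\|Az\|<\eta\|A_B\|$. If $(x,y)$ is the exact basic pair, then $(x+\theta z,y)$ is an $\eta$-solution for all large $|\theta|$. For one sign of $\theta$ it violates (2.2). ∎

This example has little regularity margin, and it lets the solver act as an adversary. The next one has neither feature.

Consider binary fl arithmetic with an $\ell$-digit mantissa, precision $\varepsilon=2^{-\ell}$, and every operation rounded to nearest. Underflow and overflow are excluded. Let $\delta,\zeta\le1/16$ be powers of two with
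$$\delta\zeta=\varepsilon/8.$$
Define nodes $u_0=0$, $u_1=\delta$ and $u_{i+1}=\min\{u_i/\zeta,\,1/2\}$, stopping at the first index $k$ with $u_k=1/2$. Put $u_{-i}=-u_i$. The problem has $n=2k+1\ge5$ columns, indexed by $-k\le i\le k$:
$$a_i=\begin{pmatrix}1\\ \frac12+u_i\end{pmatrix},\qquad b=(1-\zeta)a_0,\qquad c_i=g(u_i),\qquad g(u)=\sum_{l=0}^{k-1}(|u|-u_l)_+.\tag{3.1}$$

**THEOREM 3.2.** *Let $K\ge1$ and $\zeta\le1/(400kK)$. Then the data (3.1) are fl numbers, the problem belongs to $\mathbb D^+(2,n,n^2)$, and the following statements hold.*

1. *For every basis other than $\{1,0\}$ and $\{-1,0\}$, every $K\varepsilon$-solution has $\min_jw_j\le-\zeta/2$ or $\min_jd_j\le-\delta/3$.*
2. *For the bases $\{\pm1,0\}$, Gaussian elimination with partial pivoting, with $a_0$ as the last column, returns $w_{\pm1}=-\zeta$ and $w_0=1$.*

*Proof.* Both $\delta$ and $\zeta/2$ are multiples of $\varepsilon$. So the entries of $A$ and $b$ are multiples of $\varepsilon$ in $[0,1]$, and hence fl numbers. Each cost is $\delta$ times an integer not exceeding $k/(2\delta)\le1/\varepsilon$, and is also an fl number.

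The pair $x^*=(1-\zeta)e_0$, $y^*=0$ is optimal. For the margin take $x^0_j=(1-\zeta)/n$ and $y^0=(-1,0)^T$. The columns $(1,0)^T$ and $(1,1)^T$ show that the second singular value of $A$ exceeds $1/2$. Since $0\le c_j\le k/2$, the value $R=n^2$ is admissible.

Put $\eta=K\varepsilon$, so that $\eta\le\delta/(50k)\le\delta/100$. Distinct nodes are at least $\delta$ apart. Hence every basis has $\|A_B\|\le2$ and $\|A_B^{-1}\|\le2/\delta$.

Since $u_{i+1}\ge2u_i$ for $i\ge1$, every exact basic solution has norm at most $3$. Every exact dual solution represents a secant of the $k$-Lipschitz function $g$, and has norm at most $2k$. An $\eta$-solution therefore satisfies
$$\|w\|\le3+\frac{2\|w\|+2}{50},\qquad \|v\|\le2k+\frac{2\|v\|+k}{50}.$$
It follows that
$$\|w\|\le4,\qquad\|v\|\le3k,\qquad\|b-Aw\|\le10\eta,\qquad\|d_B\|\le7k\eta.\tag{3.2}$$

Suppose first that $B=\{i,j\}$ and that some node satisfies $u_i<u_l<u_j$. Write $a_l=\theta a_i+(1-\theta)a_j$ with $0<\theta<1$. The function $g$ is convex and its slope jumps by at least $1$ at $u_l$. Therefore
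$$\theta c_i+(1-\theta)c_j-c_l\ge\frac{(u_l-u_i)(u_j-u_l)}{u_j-u_i}\ge\frac\delta2,$$
and so
$$d_l\le-\frac\delta2+\theta d_i+(1-\theta)d_j\le-\frac\delta2+7k\eta\le-\frac\delta3.$$

Suppose next that the basic nodes $u_i,u_j$ are adjacent and nonzero, with $|u_i|<|u_j|$. Multiplying the primal residual by the vector $(-\frac12-u_i,\,1)$, which is orthogonal to $a_i$, gives
$$|(u_j-u_i)w_j+(1-\zeta)u_i|\le10\sqrt2\,\eta\le0.15|u_i|.$$
The number $u_j-u_i$ has the sign of $u_i$ and modulus at most $|u_i|/\zeta$. Hence $w_j\le-(0.85-\zeta)\zeta\le-\zeta/2$. This proves statement 1.

For statement 2, let $u=\pm\delta$ be the node of the first column. No rows are exchanged, the multiplier is $\frac12+u$, and the second pivot is exactly $-u$. Forward substitution requires the product
$$\left(\tfrac12+u\right)(1-\zeta)=\left(\tfrac12-\tfrac\zeta2+u\right)-u\zeta.$$
The term in parentheses on the right is an fl number in $(\frac14,1)$. Its neighbors are at least $\varepsilon/2$ away, while $|u\zeta|=\varepsilon/8$. The product is therefore rounded to that term.

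All remaining operations are exact. The second right-hand side becomes $-u$, so $w_0=1$ and $w_{\pm1}=(1-\zeta)-1=-\zeta$. ∎

For $2\times2$ systems at these precisions, Gaussian elimination with partial pivoting produces $K\varepsilon$-solutions with $K=32$, by the standard bound [7, Theorem 9.4]. If $a_0$ is ordered last, then no basis passes the test when $t<\zeta/2$ and $t^*<\delta/3$. The product of these two thresholds is $\varepsilon/48$.

For any fixed $a\in(0,1)$ we may take $\delta$ of order $\varepsilon^a$. Then $k$, and with it the regularity margin, stays bounded as $\varepsilon\to0$.

**EXAMPLE 3.3.** In double precision take $\delta=\zeta=2^{-28}$. The problem is
$$A=\begin{pmatrix}1&1&1&1&1\\0&\frac12-\delta&\frac12+\delta&1&\frac12\end{pmatrix},\qquad b=(1-\delta)\begin{pmatrix}1\\ \frac12\end{pmatrix},\qquad c=(1-\delta,\ \delta,\ \delta,\ 1-\delta,\ 0)^T.$$
When the basic columns are eliminated in their natural order, each of the ten bases yields a variable or a reduced cost below $-1.2\cdot10^{-9}$.

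Statement 2 does depend on the solver. Eliminating $a_0$ first, or using a fused multiply-add, removes this particular error. The theorem shows that good behavior of the solver is by itself insufficient.

## 4. PRINCIPAL RESULT

One might expect that nesting such examples in higher dimensions would force much larger tolerances. We now show that it cannot. Put
$$P=2n+\min\left\{\binom nm,\ \left\lceil m\log_2\frac1\eta\right\rceil\right\},\qquad \Gamma=2\cdot10^6R^4n^{5/2}P^3.\tag{4.1}$$
Thus $\Gamma$ is bounded by a polynomial in $n$, $R$ and $\log(1/\eta)$. It also has a bound independent of $\eta$.

**THEOREM 4.1.** *Let $t,t^*\in(0,1]$ and $tt^*\ge\Gamma\eta$. Then every problem in $\mathbb D(m,n,R)$ has a safe basis. More precisely, there is a basis all of whose $\eta$-solutions satisfy*
$$\|w_-\|_1\le t,\qquad\|(d_N)_-\|_1\le t^*,\qquad\|b-Aw\|\le22R^2\eta,\qquad\|d_B\|\le46R^3\eta.\tag{4.2}$$

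The idea is that a solution which fails the test indicates a pivot that doubles the determinant. Only a limited number of such pivots can occur. The main task is to keep the infeasibilities from growing geometrically along the way.

Three ingredients are borrowed. Spending a tolerance to obtain a large pivot is due to Harris [6]. Exchanges that increase a determinant are used, for example, by Knuth [8]. Passing over several breakpoints in one step is familiar from $\ell_1$ approximation [2].

We fix the parameters
$$p=\frac t{21R},\qquad q=\frac{t^*}{21R},\qquad \alpha_p=\frac p{4nP},\qquad\alpha_q=\frac q{4nP},$$
$$E=\frac{\alpha_p\alpha_q}{2\sqrt n},\qquad\Delta=\frac{ER}P,\qquad\omega=1+\frac1P.$$
The hypothesis of the theorem gives
$$\frac EP=\frac{tt^*}{14112\,R^2n^{5/2}P^3}>84R^2\eta,\qquad R^2\eta\le\frac12.\tag{4.3}$$

For a vector of any length define
$$f_p(z)=\|z_+\|_1+\frac1p\|z_-\|_1,$$
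and define $f_q$ likewise. Note that $f_p(z)\ge\|z\|_1$. Every step of the construction will use the following lemma.

**LEMMA 4.2.** *Let $z$ and $h\ne0$ be vectors of the same length, at most $2n$. There exist a number $\theta$ and an index $j$ such that*
$$z_j+\theta h_j=0,\qquad|h_j|>\alpha_p\|h\|_\infty,\qquad|\theta|\,\|h\|_\infty\le2f_p(z),\qquad f_p(z+\theta h)\le\omega f_p(z).$$
*The same holds with $q$ in place of $p$.*

*Proof.* Let $J=\{j:|h_j|>\alpha_p\|h\|_\infty\}$. The function $\theta\mapsto f_p(z_J+\theta h_J)$ is convex and piecewise linear, and it tends to infinity in both directions. Choose a breakpoint $\theta$ that minimizes it. Then $z_j+\theta h_j=0$ for some $j\in J$, and $f_p(z_J+\theta h_J)\le f_p(z_J)$.

An index $l$ with $|h_l|=\|h\|_\infty$ belongs to $J$. Hence
$$|\theta|\,\|h\|_\infty\le|z_l|+|z_l+\theta h_l|\le2f_p(z).$$
Each coordinate outside $J$ therefore moves by at most $2\alpha_pf_p(z)$. Together these coordinates increase $f_p$ by at most $4n\alpha_pf_p(z)/p=f_p(z)/P$. ∎

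Let $L=\ker A$, $X=\{x:Ax=b\}$ and $Y=c+L^\perp$. Define
$$\Psi(x)=f_p(x)+\frac{\operatorname{dist}(x,X)}E,\qquad\Psi^*(s)=f_q(s)+\frac{\operatorname{dist}(s,Y)}E.$$
A *configuration of level $V$* is a triple $(S,x,s)$ such that $x$ vanishes outside the index set $S$, $s$ vanishes on $S$, and $\Psi(x),\Psi^*(s)\le V$.

**LEMMA 4.3.** *There is a configuration $(B,x,s)$ of level $\omega^{3(n+m)}R$ in which $B$ is a basis and $|\det A_B|\ge(R\eta)^m$.*

*Proof.* Start with $x=x^*$, $s=c-A^Ty^*$ and $S=\operatorname{supp}x^*$. By complementarity this is a configuration of level $R$. Put $\tau=E/(2P)$.

Suppose that some $h\ne0$ supported in $S$ has $\operatorname{dist}(h,L)\le\tau\|h\|_\infty$. Apply Lemma 4.2 to $x$ and $h$, replace $x$ by $x+\theta h$, and delete $j$ from $S$. The distance to $X$ grows by at most $2\tau f_p(x)$. So $\Psi$ grows by at most $2f_p(x)/P$, and the level by at most the factor $\omega^2$.

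After at most $n$ deletions no such $h$ remains. Then every $h$ supported in $S$ satisfies
$$\|Ah\|\ge\frac{\operatorname{dist}(h,L)}R\ge\frac\tau R\|h\|_\infty.$$
Thus each column of $A_S$ is at distance at least $\tau/R$ from the span of the others. In particular $|S|\le m$.

While $|S|<m$, choose a unit vector $y$ orthogonal to the columns of $A_S$. The vector $h=A^Ty$ lies in $L^\perp$, vanishes on $S$, and has $\|h\|_\infty\ge1/(R\sqrt n)$. Apply Lemma 4.2 with $q$ to $s$ and $h$, replace $s$ by $s+\theta h$, and add $j$ to $S$. The level grows by at most the factor $\omega$. The distance of $a_j$ from the span of the previous columns is at least
$$|h_j|>\frac{\alpha_q}{R\sqrt n}\ge\frac\tau R.$$

After at most $m$ additions $S$ is a basis. Its determinant has modulus at least $(\tau/R)^m$, and $\tau/R\ge R\eta$ by (4.3). ∎

Given a basis $B$, a *primal target* is a vector $w$ with $w_N=0$ and $\operatorname{dist}(w,X)\le\Delta$. A *dual target* is a vector $\tilde s$ with $\tilde s_B=0$ and $\operatorname{dist}(\tilde s,Y)\le\Delta$.

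**LEMMA 4.4.** *Let $(B,x,s)$ be a configuration of level $V\ge R$, where $B$ is a basis. Suppose that some primal target has $f_p(w)>\omega^3V$, or that some dual target has $f_q(\tilde s)>\omega^3V$. Then there is a configuration $(B',x',s')$ of level $\omega^3V$ in which $B'$ is a basis and $|\det A_{B'}|>2|\det A_B|$.*

*Proof.* Consider the primal case. The vector $w-x$ is nonzero and supported in $B$, so
$$D=\operatorname{dist}(w-x,L)/E>0.$$
We treat $D$ as an additional coordinate and apply Lemma 4.2 in $\mathbb R^{n+1}$ to
$$z=(x,\,D),\qquad h=(w-x,\,-D).$$
Since $ED\le\operatorname{dist}(x,X)+\Delta$, we have $f_p(z)\le\Psi(x)+R/P\le\omega V$. The vector $x'=x+\theta(w-x)$ therefore satisfies
$$f_p(x')+|1-\theta|D\le\omega^2V.\tag{4.4}$$
From $x'-w=(1-\theta)(x-w)$ we get $\operatorname{dist}(x',X)\le|1-\theta|ED+\Delta$. Hence
$$\Psi(x')\le\omega^2V+V/P\le\omega^3V.$$

The index supplied by Lemma 4.2 cannot be the additional one. In that case $\theta=1$ and $x'=w$, which contradicts (4.4). So it is an index $i\in B$ with
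$$x_i'=0,\qquad|w_i-x_i|>\alpha_pD.$$

Let $r\in L^\perp$ be the row of $A_B^{-1}A$ that belongs to $i$. It has $r_i=1$ and vanishes on the rest of $B$. Thus
$$\alpha_pD<|w_i-x_i|=|r^T(w-x)|\le\sqrt n\,\|r\|_\infty ED,$$
so that $\|r\|_\infty>\alpha_p/(\sqrt nE)=2/\alpha_q$.

Now apply Lemma 4.2 with $q$ to $s$ and $r$. We obtain $s'=s+\theta'r$ and an index $j$ with $s'_j=0$ and $|r_j|>2$. The last inequality forces $j\in N$. Since $r\in L^\perp$, the distance to $Y$ is unchanged, and $\Psi^*(s')\le\omega V$.

Put $B'=(B\setminus\{i\})\cup\{j\}$. Then $x'$ vanishes outside $B'$, $s'$ vanishes on $B'$, and $|\det A_{B'}|=|r_j|\,|\det A_B|$.

The dual case follows by exchanging $(x,X,L,B,p)$ with $(s,Y,L^\perp,N,q)$. The first step then selects $j\in N$. The role of $r$ is taken by the edge vector $r'\in L$ that has $r'_j=1$ and vanishes on the rest of $N$. The second step selects $i\in B$ with $|r'_i|>2$, and $|r'_i|$ is again the ratio of the determinants. ∎

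*Proof of Theorem 4.1.* Start from Lemma 4.3 and apply Lemma 4.4 as long as possible, multiplying the level by $\omega^3$ each time. No basis recurs. Every basis has $|\det A_B|\le R^m$, so there are also at most $m\log_2(1/\eta)$ applications. By (4.1) and $m<n$, the final level is at most $\omega^{3(P-1)}R$. Hence all targets of the final basis $B$ satisfy
$$f_p(w),\ f_q(\tilde s)\le\omega^{3P}R\le e^3R<21R.\tag{4.5}$$

Let $(w,v)$ be an $\eta$-solution for $B$, and let $\tilde s$ be $d$ with its basic entries replaced by zeros. We show that $w$ and $\tilde s$ are targets. First,
$$\operatorname{dist}(w,X)\le R\|b-Aw\|\le R^2\eta(\|w\|+1)\le2R^2\eta(\|w\|+2R).\tag{4.6}$$
Next, $\|d_B\|\le R\eta(\|v\|+1)$ and $\|v\|\le R\|c-d\|\le R(R+\|\tilde s\|+\|d_B\|)$. Since $R^2\eta\le1/2$, these give
$$\operatorname{dist}(\tilde s,Y)\le\|d_B\|\le2R^2\eta(\|\tilde s\|+2R).\tag{4.7}$$

Suppose that $\operatorname{dist}(w,X)=\lambda\Delta$ with $\lambda>1$. The exact basic solution $\bar x$ and the vector $\bar x+(w-\bar x)/\lambda$ are both targets. By (4.5) their norms are at most $21R$, so $\|w\|\le42\lambda R-21R$. Then (4.6) yields $\Delta\le84R^3\eta$, contrary to (4.3). Thus $w$ is a target. The same argument, with (4.7) and the exact reduced costs, applies to $\tilde s$.

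Now (4.5) gives $\|w_-\|_1\le21Rp=t$ and $\|\tilde s_-\|_1\le t^*$. It also gives $\|w\|,\|\tilde s\|\le21R$, and the two residual bounds in (4.2) follow from (4.6) and (4.7). Finally $46R^3\eta\le\Gamma\eta\le t^*$, so the basic reduced costs pass the test as well. ∎

The basis obtained need not be well conditioned. In the problem of Theorem 3.1 with $\lambda=\mu=2t=2t^*$, every basis that passes in exact arithmetic has condition number at least $1/(8t^2)$. An analysis that bounds the errors by $\eta$ times the condition number would therefore need $t$ at least of order $\eta^{1/3}$. Theorem 4.1 reaches $\eta^{1/2}$ because it permits large errors in components that remain positive.

## 5. ATTAINABLE ACCURACY OF THE SIMPLEX METHOD

We now state the results without reference to any stopping rule. As the data are normalized, we measure perturbations absolutely.

**DEFINITION 5.1.** The *backward error* $\beta(x,y)$ is the infimum of the numbers $\xi$ for which some problem $(A',b',c')$ has an optimal pair $(x',y')$ with
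$$\|A'-A\|,\ \|b'-b\|,\ \|c'-c\|,\ \|x'-x\|,\ \|y'-y\|\le\xi.$$

As in [9], both the data and the solution may be perturbed, and an algorithm may return either $x=w$ or the truncated vector $x=w_+$. The next two statements hold for both choices.

**THEOREM 5.2.**

1. *If $\Gamma\eta\le1$, every problem in $\mathbb D(m,n,R)$ has a basis all of whose $\eta$-solutions satisfy $\beta(x,v)\le3R\sqrt{\Gamma\eta}$.*
2. *For every sufficiently small precision $\varepsilon$ there is a problem in $\mathbb D^+(2,5,25)$, with fl data, on which Gaussian elimination with partial pivoting in the natural column order gives $\beta(x,v)\ge\sqrt\varepsilon/150$ at every basis.*

*Proof.* With $\tilde s$ as above, the pair $(w_+,v)$ is optimal for the data $(A,\ Aw_+,\ A^Tv+\tilde s_+)$. Hence
$$\beta(x,v)\le R\big(\|w_-\|+\|b-Aw\|+\|(d_N)_-\|+\|d_B\|\big).\tag{5.1}$$
Statement 1 follows from (4.2) with $t=t^*=\sqrt{\Gamma\eta}$.

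For statement 2 take (3.1) with $a_0$ last and with $\delta=\zeta$ or $\delta=2\zeta$, according to the parity of $\ell$. Then $k=2$ and $\zeta\ge\sqrt\varepsilon/4$. Suppose that $\beta(x,v)<\xi\le1$. Using $\|A\|\le4$ and (3.2), we obtain
$$\min_jx_j\ge-\xi,\qquad\|b-Ax\|\le10\xi,\qquad\min_jd_j\ge-12\xi.\tag{5.2}$$

By Theorem 3.2 with $K=32$, one of three cases occurs.

- Some $d_j\le-\delta/3$. Then $\xi\ge\zeta/36$.
- Some $w_j\le-\zeta/2$ and $x=w$. Then $\xi\ge\zeta/2$.
- Some $w_j\le-\zeta/2$ and $x=w_+$. The first row of $A$ consists of ones, so (3.2) gives $\|b-Ax\|\ge\zeta/2-\delta/10\ge0.3\zeta$. Then $\xi\ge0.03\zeta$.

In each case $\xi\ge\sqrt\varepsilon/144$. ∎

**COROLLARY 5.3.** *Fix $m\ge2$, $n\ge m+3$ and $R\ge25n$. On each of the classes $\mathbb D(m,n,R)$ and $\mathbb D^+(m,n,R)$,*
$$\sup_{\text{problems}}\ \min_{\text{bases}}\ \sup_{\eta\text{-solutions}}\beta(x,v)=\Theta(\sqrt\eta)\qquad(\eta\to0).$$

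*Proof.* The upper bound holds because $\Gamma$ is bounded independently of $\eta$.

For the lower bound choose $\varepsilon\in(\eta/64,\eta/32]$ in Theorem 5.2. Append $m-2$ equations $x_j=1$ in new variables, and $n-m-3$ zero columns. Give all new variables unit cost. The enlarged problem belongs to $\mathbb D^+(m,n,R)$. Each of its bases consists of an old basis and the $m-2$ new unit columns.

The old computed pairs, extended by exact values, are $\eta$-solutions with the same violations. The inequalities (5.2) remain valid with constants depending on $n$. ∎

The right-hand side of (5.1) can be observed. A search through the bases that minimizes it therefore attains the upper bound. The lower bound applies to every pivoting rule and every choice of tolerances, including the error-estimating tolerances of [9].

Theorem 4.2 of [9] concerns the primal vector alone, whereas Corollary 5.3 concerns the pair. For the primal vector alone our examples give a conditional bound. On (3.1), with the solver of Theorem 3.2, an algorithm with optimality tolerance $t^*<\delta/3$ can accept only vectors $w$ with an entry at most $-\varepsilon/(16\delta)$. Taking $\delta$ of order $t^*$, within the range of that theorem, gives a primal error of order $\varepsilon/t^*$.

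Other analyses of the finite-precision simplex method address different questions. Bartels [3] bounds the backward error of the basic systems, which is the input to our model. Casablanca et al. [4] prove that a Bartels–Golub implementation follows the exact pivots for suitable tolerance and precision. Their parameters, like the range of precisions in [9, Theorem 5.3], depend on the individual problem.

Eifler, Nicolas-Thouvenin and Gleixner [5] observe that a convergence proof would need tolerances that shrink more slowly than the precision. Theorems 3.1 and 4.1 determine the corresponding rate for the existence of a safe basis, uniformly over a class. Spielman and Teng [10] and Bach et al. [1] obtain uniform guarantees after random perturbation of the data or the bounds. Here the basic systems are formed from the original data and the nonbasic variables are exactly zero. We know of no earlier sharp bound in this setting.

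## 6. CONCLUSION

For normalized problems with a bounded optimal pair, and under worst-case rounding, it is the product of the two simplex tolerances that must be compared with the backward error of the linear solver. Below that level every basis may fail the optimality test. Above it, by the factor $\Gamma$, some basis always passes. With equal tolerances, half of the digits are lost asymptotically, and no more need be lost.

Our factor $\Gamma$ is far too large to prescribe tolerances in practice. We do not know whether its logarithm can be removed while keeping it polynomial in the dimensions. It also remains to find an efficient pivoting rule that reaches a safe basis when the pivots themselves are computed in fl arithmetic.
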